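# COUNTING THE HITS: FROM SECOND MOMENTS TO UNION BOUNDS IN THE SHELL-SAMPLING CERTIFICATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of *Sampling the Shell* (Anonymous, 2027, Theorem 4.5) certifies a union of estimated boxes using a number of synthetic negatives that does not depend on the dimension. Its proof bounds second moments of importance weights, transfers them from the true boxes to the estimated ones, and applies the inequalities of Chebyshev and Hoeffding. We give an elementary proof that needs none of these steps. *Reduction:* the procedure tests only the sign of a nonnegative statistic, so the sizes of the weights are irrelevant. *Proof:* one volume estimate and two union bounds give the whole theorem, including its constants. *Consequences:* the negative budget becomes linear instead of quadratic in the aspect ratio $\rho/\rho_-$, and this order is optimal for the procedure.

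## 1 INTRODUCTION

A monitor attached to an engine records a great deal of healthy operation and almost no failures. Negative sampling fills the gap with synthetic points and learns to separate them from the recorded ones (Sipple, 2020). In high dimension, however, uniform synthetic points rarely come near the healthy region.

Anonymous (2027), cited below as STS, address this when the healthy region is a union of boxes. They fit a box to each mode, draw negatives from an envelope around it, and test thin bands outside the box by a weighted median of means. Their Theorem 4.5, the end-to-end certificate, states that the boxes are accurate and all the tests pass, at a dimension-free negative budget. Its proof, the only earlier one we know of, controls the relative error with which band volumes are estimated. Does the certificate need that much?

It does not. A test passes when its median is positive, and a mean of nonnegative terms is positive as soon as one term is. It therefore suffices to count the draws that land in each band. Our contributions:

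- **Reduction** (§3). The outcome of each test depends only on how many blocks of draws hit its band.
- **A short proof** (§4). Three lemmas of a few lines each give the certificate with a smaller budget (Theorem 4.4). The statement of STS follows (Corollary 4.5). The complete argument is Appendix A, and it invokes no result of STS.
- **Sharp rates** (§5). A matching lower bound shows that the new budget has the right order. A short volume comparison also removes the aspect ratio from the shell hit rate of STS Theorem 4.2.

## 2 BACKGROUND AND RELATED WORK

Write $B=[0,1]^D$ and $C^t=\{x:d_\infty(x,C)\le t\}$. Logarithms are natural. Given positives $u$ and negatives $v$ with weights $w(v)\ge0$, the empirical risk of declaring $C$ normal is

$$\widehat R(C)=a\,\#\{u:u\notin C\}+b\sum_v w(v)\mathbf 1\{v\in C\},\tag{1}$$

where $a,b>0$ absorb the class weights and sample sizes. The following notion is that of STS Definition 4.4.

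**Definition 2.1** (Certificate). Box estimates $\widehat{\mathcal N}_k$ of modes $\mathcal N_k$ are *$(\varepsilon_{\rm box},\alpha)$-certified* if two properties hold for all $k$ together, with probability at least $1-\alpha$.

- *Coverage:* $\widehat{\mathcal N}_k\subseteq\mathcal N_k$, and corresponding faces are at most $\varepsilon_{\rm box}$ apart.
- *Resolution:* each inflation on the grid strictly increases $\widehat R$, and the median-of-means estimate of that increase is positive.

Our tools are old. Coverage is the strip argument for learning rectangles (Blumer et al., 1989), which is also STS Lemma C.8. The median of means goes back to Nemirovsky & Yudin (1983), Jerrum et al. (1986), and Alon et al. (1999). STS follow its usual Chebyshev–Hoeffding analysis (Lugosi & Mendelson, 2019, Theorem 2). We use instead the union bound over sets of failed trials that is folklore in majority-vote amplification. Our volume estimate adapts STS Lemma C.4(ii)–(iii). Part (iii) of that lemma bounds the envelope mass next to a true box by means of face slabs, but STS do not use it for their certificate. The new observation is that this kind of bound, applied directly to the estimated box, replaces their entire variance analysis.

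In the wider literature, Steinwart et al. (2005) relate classification against a reference measure to level-set estimation, and Zhou et al. (2024) obtain excess-risk rates for networks trained on synthetic anomalies. Jauhari et al. (2026) bound the probability that a synthetic contrast leaves a quantile box. Tirapongprasert & Ho (2026) use uniform laws with added tails in simulation-based inference. These works concern different procedures from the one certified here.

## 3 THE SIGN OF THE SWEEP

### 3.1 Setting, envelopes, and bands

Say that a box in $B$ has *room* $c$ if, in each coordinate, at least one of its two faces can be moved outward by $c$ without leaving $B$.

**Assumption 3.1** (Standing setting). The modes $\mathcal N_1,\dots,\mathcal N_K\subseteq B$ are disjoint closed axis-aligned boxes with sides in $[\rho_-,\rho]\subset(0,1)$ and room $\rho_-/(4D)$. Mode $k$ supplies $M_k$ i.i.d. positives from a law on $\mathcal N_k$ with density at least $1/(\kappa_P\operatorname{Leb}(\mathcal N_k))$. The parameters satisfy $1\le m\le D$ and $\alpha,\gamma\in(0,1)$.

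As in the STS theorem, the partition into modes is given. If the counts $M_k$ are random, condition on the mode labels.

Assumption 3.1 is weaker than the setting of STS Appendix C.4. There the density is also bounded above, interior clearance keeps the collars $\mathcal N_k^{\rho_-/(4D)}$ inside $B$, and mode separation keeps them disjoint. Our room condition holds automatically when $\rho+\rho_-/(2D)\le1$.

We now describe the procedure, which is due to STS.

**Boxes.** Let $\widehat{\mathcal N}_k$ be the coordinate min/max box of the positives of mode $k$. Set

$$\beta=\frac{2D}{r},\qquad \varepsilon=\frac{r}{4Dm}.$$

In STS Theorem 4.5 the scale is $r=\rho_-$. In their Algorithm 1 it is the shortest estimated side, with $\rho_-$ the shortest true side. We allow either choice.

**Envelopes and bands.** Let $\psi(t)=t^2/2$ for $0\le t\le1$ and $\psi(t)=t-\frac12$ for $t\ge1$. The *envelope* $\mu_R$ of a box $R=\prod_d I_d$ is the law on $\mathbb R^D$ with density

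$$\frac1Z\prod_{d=1}^D e^{-\psi(\beta\operatorname{dist}(x_d,I_d))}.\tag{2}$$

This is the canonical envelope of STS. The *bands* of $R$ are

$$T_i(R)=R^{i\varepsilon}\setminus R^{(i-1)\varepsilon},\qquad 1\le i\le m.$$

Write $\mu_k$ and $T_{k,i}$ when $R=\widehat{\mathcal N}_k$.

**Negatives.** Given the positives, mode $k$ is tested on $n_k$ i.i.d. draws from a law $\nu_k$. Each draw has weight $w=\mathbf 1_B/q$, where $q$ is the density of $\nu_k$. STS count a budget $N_k$ of draws allocated to each mode. We cover both ways of making that allocation.

- *Separate samples:* $\nu_k=(1-\gamma)\mu_k+\gamma\operatorname{Unif}(B)$, and we put $\omega_k=1$.
- *One shared sample:* $\nu_k=(1-\gamma)\sum_j\omega_j\mu_j+\gamma\operatorname{Unif}(B)$, where $\omega_j=M_j/\sum_lM_l$.

In both cases $N_k=\omega_kn_k$, as in STS Theorem C.12, and

$$\nu_k\ge(1-\gamma)\,\omega_k\,\mu_k.\tag{3}$$

**Sweep.** Divide the draws, by a rule fixed in advance, into $L$ blocks of size at least $\lfloor n_k/L\rfloor$. Let $\mathrm{med}_{k,i}$ be the median of the block means of

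$$Y_{k,i}(v)=w(v)\,\mathbf 1\{v\in T_{k,i}\}.$$

For even $L$, the lower, upper, or midpoint median may be used. The sweep returns *zero inflation* exactly when $\mathrm{med}_{k,i}>0$ for every $i$.

### 3.2 The size of a weight never changes the verdict

The weights are positive on $B$ and zero elsewhere. Hence

$$Y_{k,i}\ge0,\qquad\text{and}\qquad Y_{k,i}(v)>0\iff v\in T_{k,i}\cap B.\tag{4}$$

A block mean is therefore positive exactly when the block hits $T_{k,i}\cap B$. The number of such blocks determines the sign of the median, so no moment of $w$ is needed.

## 4 THREE BUILDING BLOCKS

**(B1) Edge strips.** The positives come close to every face. Put $\eta=\rho_-/(4D^2)$.

**Lemma 4.1** (Coverage). *Under Assumption 3.1, $\widehat{\mathcal N}_k\subseteq\mathcal N_k$. Any given face of $\widehat{\mathcal N}_k$ is farther than $\eta$ from its true counterpart with probability at most $e^{-M_k\eta/(\kappa_P\rho)}$.*

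**(B2) Face slabs.** A band contains $D$ disjoint slabs whose thickness is proportional to $1/D$, so the dimension cancels. This holds for any box with suitable sides and room, so the estimated envelope need not be compared with the true one.

**Lemma 4.2** (Band mass). *Let $R\subseteq B$ be a box with sides in $[r/2,\rho]$ and room $r/(4D)$. Then, for $1\le i\le m$,*

$$\mu_R\big(T_i(R)\cap B\big)\ge\frac{r}{128\,m\rho}.$$

**(B3) Empty blocks.** A zero median forces about half of all the draws to miss.

**Lemma 4.3** (Positive medians). *Let $n$ independent nonnegative variables each be positive with probability at least $p$, where $0<p\le\frac12$. Divide them into $L\le n$ fixed blocks of size at least $\lfloor n/L\rfloor$. The median of the block means is zero with probability at most $e^{L-pn/2}$.*

Together these give the certificate.

**Theorem 4.4** (End-to-end certificate with a linear budget). *Under Assumption 3.1, put $\Lambda=\log(2mK/\alpha)$ and suppose that, for every $k$,*

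$$M_k\ge\frac{4\kappa_P\rho D^2}{\rho_-}\log\frac{4DK}{\alpha},\qquad N_k\ge\frac{512\,m}{1-\gamma}\,\frac{\rho}{\rho_-}\,(L+\Lambda).\tag{5}$$

*Then, with probability at least $1-\alpha$, the following hold for all modes at once:*

1. *$\widehat{\mathcal N}_k\subseteq\mathcal N_k$, and corresponding faces are within $\rho_-/(4D^2)$.*
2. *The sweep returns zero inflation, and the resolution property holds. This is so for the incremental bands $T_{k,i}$ and for the cumulative bands $\widehat{\mathcal N}_k^{i\varepsilon}\setminus\widehat{\mathcal N}_k$.*

*In particular, the boxes are $(\rho_-/(4Dm),\alpha)$-certified. The draws can be made exactly, and the procedure costs $O(D(M_k+n_k))$ operations per mode, where $n_k=N_k$ for separate samples.*

STS use $\lceil8\log(m/\alpha)\rceil$ blocks in their Algorithm 1 and $\lceil8\Lambda\rceil$ in their budget. The next statement covers both.

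**Corollary 4.5** (STS Theorem 4.5). *Let $L\le\lceil8\Lambda\rceil$. Theorem 4.4 remains true when its condition on $N_k$ is replaced by*

$$N_k\ge e^{1/2}\Big\lceil8\log\frac{2mK}{\alpha}\Big\rceil\Big\lceil\frac{32(e-1)e^2\,m\,(\rho/\rho_-)^2}{1-\gamma}\Big\rceil.\tag{6}$$

*If the collars $\mathcal N_k^{\rho_-/(4D)}$ are disjoint, resolution also holds for inflations of the union $\widehat{\mathcal N}=\bigsqcup_k\widehat{\mathcal N}_k$. One may then run a single sweep over the bands of $\widehat{\mathcal N}$ on $n$ shared draws, as STS Algorithm 1 does. For that sweep it suffices that the total $n$ meet the bound on $N_k$ in (5) or (6), and the cost is $O(D(M_k+n))$ per mode.*

Table 1 records what has been removed from the proof.

**Table 1:** Ingredients of the two proofs.

| Step | STS | Here |
|---|---|---|
| Accuracy of the boxes | Lemma C.8 | same argument (Lemma 4.1) |
| Normalizer and band volume | Lemmas C.2, C.4 | Lemma 4.2 |
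| Unbiasedness of the weights | Lemma C.1 | not needed |
| Second moments of the weights | Lemma C.11 | not needed |
| Transfer from true to estimated envelope | Proposition C.10 | not needed |
| Relative variance, Chebyshev, Hoeffding | Theorem C.12 | a union bound (Lemma 4.3) |
| Exact sampling | Proposition C.9 | same argument |

**Remark 4.6** (Reading the certificate). Lemma 4.2 never mentions the true mode. The sweep would pass with high probability around any box with suitable sides and room, even a badly placed one. The certificate's information about the true boundary thus lies in its coverage clause. This agrees with the ancillarity of negatives proved in STS Corollary 3.5.

## 5 THE PRICE OF THE ASPECT RATIO

The remaining factor $\rho/\rho_-$ in (5) cannot be removed.

**Proposition 5.1** (Matching lower bound). *Take $r=\rho_-$ and separate samples, and let mode $k$ be a cube of side $\rho$. Condition on any positives for which conclusion 1 of Theorem 4.4 holds. If the sweep of mode $k$ returns zero inflation with probability at least $\frac12$, then*

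$$N_k\ge\frac{Lm}{4}\,\frac{\rho}{\rho_-}.$$

For fixed $\gamma$ and $L=\lceil8\Lambda\rceil$, the worst-case budget of this sweep is therefore $\Theta\big(m(\rho/\rho_-)\log(mK/\alpha)\big)$.

For the ideal shell sampler, by contrast, the aspect ratio costs nothing. Write $\mathcal N=\bigsqcup_k\mathcal N_k$ and $A_t=\mathcal N^t\setminus\mathcal N$.

**Proposition 5.2** (Shell hit rate). *Let $0<t\le\varepsilon'\le\rho_-/(2D)$, and suppose the sets $\mathcal N_k^{\varepsilon'}$ are disjoint and contained in $B$. A draw $v$ from $(1-\gamma)\operatorname{Unif}(A_{\varepsilon'})+\gamma\operatorname{Unif}(B)$ satisfies*

$$\mathbb P(v\in A_t)\ge\frac{1-\gamma}{e-1}\,\frac{t}{\varepsilon'}.$$

This is the bound of STS Theorem 4.2 without its factor $\rho_-/\rho$. If $\mathcal N$ lies in one cube of side $\rho$, as STS assume, a uniform draw hits $A_t$ with probability at most $(\rho+2t)^D$, the volume of the inflated cube. The two bounds give the exponential-to-constant reduction of their title.

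## 6 CONCLUSIONS AND FUTURE WORK

The shell-sampling certificate follows from two hitting events: the positives hit every edge strip, and most blocks of negatives hit every band. Proving just these facts removes the analysis of importance weights and gives the optimal order for the sweep's budget.

**Limitations.** Our proof controls the sign of each estimated risk difference. That is all the certificate asserts, but estimating the size of the difference still calls for moment bounds like those of STS. We retain their box model, independent positives, and known partition, and we do not revisit their minimax, dimension-window, or mixing theorems. An analogue of Lemma 4.2 for convex modes is a natural next step.

## A PROOFS FOR SECTION 4

### A.1 Strips, slabs, and blocks

*Proof of Lemma 4.1.* The box $\mathcal N_k$ contains its positives, hence their min/max box. The strip of width $\eta$ inside a given face has probability at least $\eta/(\kappa_P\rho)$. The estimated face is farther than $\eta$ away only if all $M_k$ positives miss that strip. Now use $1-x\le e^{-x}$. □

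*Proof of Lemma 4.2.* Let $s_d$ be the sides of $R$, so that $\beta s_d\ge D$. Since $\psi(t)\ge t-\frac12$, each of the two tails of a factor in (2) has integral at most $\sqrt e/\beta$. Hence

$$Z\le\prod_d\Big(s_d+\frac{2\sqrt e}{\beta}\Big)\le\Big(1+\frac{2\sqrt e}{D}\Big)^D\operatorname{Leb}(R)\le e^{2\sqrt e}\operatorname{Leb}(R).$$

For each coordinate $d$, choose a face that can be moved outward by $m\varepsilon=r/(4D)$ within $B$. Consider the slab where $x_d$ lies beyond that face at a distance in $((i-1)\varepsilon,i\varepsilon]$, and $x_j\in I_j$ for all $j\ne d$. These $D$ slabs are disjoint and lie in $T_i(R)\cap B$. Each has volume $\varepsilon\operatorname{Leb}(R)/s_d\ge\varepsilon\operatorname{Leb}(R)/\rho$.

On a slab, only one factor of the product in (2) differs from $1$. It is at least $e^{-\psi(\beta m\varepsilon)}=e^{-\psi(1/2)}=e^{-1/8}$. Since $\frac18+2\sqrt e<3.43<\log32$,

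$$\mu_R\big(T_i(R)\cap B\big)\ge e^{-1/8-2\sqrt e}\,\frac{D\varepsilon}{\rho}\ge\frac1{32}\cdot\frac{r}{4m\rho}.\qquad\square$$

*Proof of Lemma 4.3.* If the median is zero, some set of at least $L/2$ blocks contains only zeros. There are at most $2^L$ such sets, and each holds at least $\frac L2\lfloor n/L\rfloor\ge(n-L)/2$ variables. The probability is therefore at most

$$2^Le^{-p(n-L)/2}\le e^{L-pn/2},$$

because $\log2+p/2<1$. □

### A.2 The certificate

*Proof of Theorem 4.4.* **Coverage.** By Lemma 4.1 and (5), each of the $2DK$ faces fails with probability at most $\alpha/(4DK)$. So conclusion 1 holds with probability at least $1-\alpha/2$. Also $\eta\le\rho_-/(4Dm)$, because $m\le D$.

**Resolution.** Condition on any positives satisfying conclusion 1. Every estimated side is at least $\rho_--2\eta\ge\rho_-/2$, and either choice of $r$ lies in $[\rho_-/2,\rho_-]$. Each $\widehat{\mathcal N}_k$ inherits the room of $\mathcal N_k$, so Lemma 4.2 applies to it. By (3) and (4),

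$$\mathbb P(Y_{k,i}>0)\ge p_k:=\frac{(1-\gamma)\,\omega_k\,\rho_-}{256\,m\rho}.$$

Condition (5) says that $p_kn_k/2\ge L+\Lambda$. Lemma 4.3 then gives

$$\mathbb P(\mathrm{med}_{k,i}=0)\le e^{-\Lambda}=\frac{\alpha}{2mK}.$$

Thus all $mK$ medians are positive with conditional probability at least $1-\alpha/2$, and the total failure probability is at most $\alpha$.

The positives of mode $k$ already lie in $\widehat{\mathcal N}_k$. So the $i$-th inflation step changes that mode's risk (1) by exactly $b\sum_vY_{k,i}(v)$, which is positive when $\mathrm{med}_{k,i}$ is. Replacing $T_{k,i}$ by any larger set, such as the cumulative band, can only increase this sum and every block mean. This proves conclusion 2.

**Cost.** The box takes $O(DM_k)$ operations. Under (2) the coordinates are independent, and each is an explicit mixture of a uniform law, two truncated Gaussians, and two shifted exponentials. Counting a scalar inverse distribution function as one operation, as STS do, an exact draw costs $O(D)$.

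Evaluating one envelope density and the distance to one box also costs $O(D)$ per draw. A shared draw needs this once for each mode. Finally, the signs of the medians are found by counting nonzero blocks, in $O(mL)$ operations, and $mL\le n_k$ by (5). □

*Proof of Corollary 4.5.* Put $L_0=\lceil8\Lambda\rceil$. Then

$$512(L+\Lambda)\le576\,L_0<669\,L_0<32(e-1)e^{5/2}L_0.$$

Since $\rho/\rho_-\ge1$, (6) implies the bound on $N_k$ in (5).

If the collars are disjoint, the $i$-th band of $\widehat{\mathcal N}$ is $\bigsqcup_kT_{k,i}$. It contains each $T_{k,i}$, so resolution passes to the union. Given conclusion 1, a shared draw hits this band within $B$ with probability at least

$$\sum_kp_k=\frac{(1-\gamma)\rho_-}{256\,m\rho}.$$

The resolution step above, with this probability and $n$ draws, proves the claim for the single sweep. The cost is counted as before. □

## B PROOFS FOR SECTION 5

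*Proof of Proposition 5.1.* The estimated sides are at least $\rho-2\eta\ge\rho/2$. Hence each coordinate marginal of $\mu_k$, and so of $\nu_k$, has density at most $2/\rho$. A point of $T_{k,1}$ has some coordinate in one of the two intervals of length $\varepsilon$ adjoining the corresponding side of the box. Therefore

$$\nu_k(T_{k,1})\le D\cdot2\varepsilon\cdot\frac2\rho=\frac{\rho_-}{m\rho}.$$

A positive median requires at least $L/2$ hits. By Markov's inequality, this has probability at most $2N_k\rho_-/(Lm\rho)$. Requiring that quantity to be at least $\frac12$ gives the claim. □

*Proof of Proposition 5.2.* Let $s_{k,d}$ be the true sides, and put $F(x)=\sum_k\prod_d(s_{k,d}+2x)$. Then $\operatorname{Leb}(A_x)=F(x)-F(0)$ for $0\le x\le\varepsilon'$. Comparing the terms of $F'(x)=2\sum_{k,d}\prod_{j\ne d}(s_{k,j}+2x)$ with those of $F'(0)$ gives

$$F'(0)\le F'(x)\le(1+2x/\rho_-)^{D-1}F'(0)\le e^{x/\varepsilon'}F'(0).$$

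Integrating yields $\operatorname{Leb}(A_t)\ge tF'(0)$ and $\operatorname{Leb}(A_{\varepsilon'})\le(e-1)\varepsilon'F'(0)$. The claim follows from $\mathbb P(v\in A_t)\ge(1-\gamma)\operatorname{Leb}(A_t)/\operatorname{Leb}(A_{\varepsilon'})$. □
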